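# The Price of Limited Communication Range in Distributed Wind Farm Power Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed wind farm optimizers save communication by ignoring wakes between turbines more than $R$ spacings apart. This paper asks how much power a limited range must cost. We consider constrained axial induction control of identical turbines, with root-sum-square superposition of non-negligible, linearly expanding, inverse-square wakes, as in the FLORIS and Park models. Over layouts satisfying an error bound condition, the smallest achievable worst-case loss per turbine has exact order $R^{-13/6}$ for large $R$, and plain truncation attains it. If each turbine also measures its wind speed deficit with error at most $\nu$, the exact order becomes $R^{-3}+\min\{\nu^{3/2},R^{-2}\nu^{1/6},R^{-13/6}\}$. One reading per turbine attains this order, and further readings or messages cannot improve it. The condition holds for every layout in the Park model with expansion rate 0.075 and spacing of at least eight rotor diameters. Without the condition, we obtain sharp bounds on the errors of the truncated model and its gradient.**

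***Index Terms*—Large wind farms, power optimization, distributed optimization, communication range, minimax bounds.**

## I. Introduction

Wakes couple the turbines of a wind farm, and derating upstream turbines can increase the total output. For large farms, the resulting problem has been distributed over subsets of turbines or over a mesh network [1]–[3]. In particular, Xu, Chu, Geng and Nian [1] use the alternating direction method of multipliers (ADMM) to find stationary points of the FLORIS model [4] under control constraints. They link only turbines within four spacings of each other, and their simulations on regular grids show little loss. They give no bound on this loss, and do not ask whether another method could use the same links better.

Truncation has been analyzed in other networked problems. Locality of solutions is established for sparsely coupled programs in [5], [6], and truncated linear-quadratic controllers are studied in [7], [8]. These results start from couplings that are sparse or decay summably. Under root-sum-square superposition, however, the effect of a wake depends on the other wakes present. A wake acting alone decays as the inverse square of distance, which is not summable over a planar cone.

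Measurements can compensate for model error. Correcting a model and optimizing again is standard in process control [9], and feedback optimization has been applied to wind farms [10]. To our knowledge, it has not been determined how much communication range a wind sensor can replace.

The contributions, for the model of Section II, are as follows. (a) For arbitrary layouts, the per-turbine error of the truncated model is $O(R^{-3/2})$, and the mean squared error of its gradient is $O(R^{-13/6})$. Both exponents are sharp. (b) A method is proposed that corrects the truncated model with one local reading. (c) Over layouts satisfying an error bound condition, this method is shown to be minimax optimal up to a constant, for all large ranges and all sensor accuracies. The condition is verified for all layouts of a standard Park model with spacing of at least eight diameters.

Two proof techniques are borrowed. The lower bounds compare instances that the agents cannot distinguish, as in [11]. The counting lemma averages over directions, as in Kaufman's proof of the projection theorem [12].

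Section II states the problem and Section III gives the method. Section IV presents the results, Section V describes the extremal layouts, and Section VI concludes. The proofs are in the appendices.

## II. Range-Limited Power Optimization Problem

### A. Power Model

The unit of length is the minimum permitted turbine spacing, and the wind blows along the positive $x$-axis. A *layout* is a set of points $z_1,\dots,z_n\in\mathbb R^2$ at mutual distances at least 1. As in the simulations of [1], the axial induction factors satisfy $\boldsymbol u\in\mathcal U=[0.1,0.33]^n$. The wind speed deficit at turbine $i$ is

$$\delta_i(\boldsymbol u)=2\Big(\sum\nolimits_j c_{ji}^2u_j^2\Big)^{1/2},\qquad c_{ji}=c(z_i-z_j),\tag{1}$$

where $c\ge0$ is the wake coefficient. Up to a constant factor, the farm produces

$$P(\boldsymbol u)=\sum\nolimits_i g(u_i)\,(1-\delta_i(\boldsymbol u))^3,\qquad g(u)=u(1-u)^2.\tag{2}$$

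*Assumption 1:* There are $A,a,x_0>0$ and $\kappa\in(0,1]$ such that

1. $c(x,y)=0$ for $x\le0$;
2. $c(z)\le A|z|^{-2}$ for $|z|\ge1$;
3. $c(x,y)\ge ax^{-2}$ for $x\ge x_0$ and $|y|\le\kappa x$.

*Assumption 2:* There is an offset $e$ with $|e|\ge1$ and $c_0:=c(e)\in[0.01,0.1]$.

*Remark 1:* In the FLORIS model used in [1] and in the Park model [13], $c$ is an overlap-weighted sum of terms $(1+\beta_qx)^{-2}$ with $\beta_q>0$, and the wake widens linearly. Hence Assumption 1 holds. Assumption 2 holds by continuity whenever $c(1,0)\ge0.01$, and is used only for lower bounds.

We write $X\lesssim Y$ if $X\le CY$ for a constant $C$ that depends only on the function $c$. We write $X\asymp Y$ if also $Y\lesssim X$.

### B. Problem Formulation

Let $R\ge1$ and $\nu\in[0,\infty]$. In an *$(R,\nu)$-protocol*, each turbine initially knows $c$, $R$, $\nu$ and its own position. Turbines at distance at most $R$ may exchange and relay arbitrary messages for any number of rounds.

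In each round, the turbines may also apply a trial action $\boldsymbol v\in\mathcal U$. Turbine $i$ then obtains a reading $\tilde\delta_i$ with $|\tilde\delta_i-\delta_i(\boldsymbol v)|\le\nu$. The errors are otherwise arbitrary, so $\nu=\infty$ means that there is no sensor. Finally, each turbine outputs its component of an action $\hat{\boldsymbol u}\in\mathcal U$.

Let $r(\boldsymbol u)$ be the distance from $\nabla P(\boldsymbol u)$ to the normal cone of $\mathcal U$ at $\boldsymbol u$. It vanishes exactly at stationary points. A layout is *$\mu$-regular* if $P$ has a maximizer $\boldsymbol u^*$ such that, for all $\boldsymbol u\in\mathcal U$,

$$\mu\|\boldsymbol u-\boldsymbol u^*\|\le r(\boldsymbol u),\qquad 2\mu\,\big(P(\boldsymbol u^*)-P(\boldsymbol u)\big)\le r(\boldsymbol u)^2.\tag{3}$$

These are the usual error bound and Polyak–Łojasiewicz inequalities, and both follow from strong concavity with modulus $\mu$. We seek the minimax loss per turbine,

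$$\mathcal L_\mu(R,\nu)=\inf\,\sup\ \frac{P(\boldsymbol u^*)-P(\hat{\boldsymbol u})}{n}.\tag{4}$$

The infimum is over $(R,\nu)$-protocols. The supremum is over $\mu$-regular layouts of all sizes and all admissible reading errors.

## III. Distributed Power Optimization with One Wind Reading

Write $j\sim i$ if $|z_i-z_j|\le R$. Then $\delta_i^2=p_i+q_i$, where

$$p_i(\boldsymbol u)=4\sum\nolimits_{j\sim i}c_{ji}^2u_j^2,\qquad q_i(\boldsymbol u)=4\sum\nolimits_{j\not\sim i}c_{ji}^2u_j^2 .$$

Turbine $i$ can evaluate $p_i$ from its neighbors' messages. Replacing $q_i$ by a constant $\tau_i\ge0$ gives

$$Q_{\boldsymbol\tau}(\boldsymbol u)=\sum\nolimits_i g(u_i)\Big(1-\sqrt{p_i(\boldsymbol u)+\tau_i}\Big)^3.\tag{5}$$

Plain truncation corresponds to $Q_{\boldsymbol 0}$. The proposed method sets $\tau_i$ to the smallest value consistent with one reading.

**Algorithm 1: Range-Limited Optimization with One Reading**

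**Step 1: Truncated solve.** Find a stationary point $\boldsymbol v$ of $Q_{\boldsymbol 0}$ on $\mathcal U$.

**Step 2: Local correction.** Apply $\boldsymbol v$, read $\tilde\delta_i$, and set

$$\tau_i=\big[(\tilde\delta_i-\nu)_+^2-p_i(\boldsymbol v)\big]_+ ,\tag{6}$$

where $t_+=\max\{t,0\}$. Set $\tau_i=0$ if $\nu=\infty$.

**Step 3: Corrected solve.** Output a stationary point $\hat{\boldsymbol u}$ of $Q_{\boldsymbol\tau}$ on $\mathcal U$.

*Remark 2:* Both solves are general form consensus problems on links of length at most $R$. Since $u_j\ge0.1$, each term of (5) agrees near $\mathcal U$ with a smooth, compactly supported function, to which the ADMM of [1] applies. Our analysis uses only the stationarity of $\boldsymbol v$ and $\hat{\boldsymbol u}$.

## IV. Optimality and Implementation of the Proposed Method

### A. Loss Analysis

The first result requires no regularity.

*Theorem 1:* Under Assumption 1, for every layout, $R\ge1$ and $\boldsymbol u\in\mathcal U$,

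$$0\le Q_{\boldsymbol 0}(\boldsymbol u)-P(\boldsymbol u)\lesssim nR^{-3/2},\tag{7}$$

$$\|\nabla Q_{\boldsymbol 0}(\boldsymbol u)-\nabla P(\boldsymbol u)\|^2\lesssim nR^{-13/6}.\tag{8}$$

If Assumption 2 also holds, then for every sufficiently large $R$, each upper bound is attained up to a constant factor by some layout and action.

*Proof:* See Appendices A and C. ■

By (3) and (8), every stationary point of $Q_{\boldsymbol 0}$ loses $\lesssim\mu^{-1}R^{-13/6}$ per turbine on a $\mu$-regular layout. The main theorem compares all protocols. Define

$$\Psi(R,\nu)=R^{-3}+\min\{\nu^{3/2},\ R^{-2}\nu^{1/6},\ R^{-13/6}\}.$$

*Theorem 2:* Let Assumptions 1 and 2 hold. There is $R_0$ such that, for all $R\ge R_0$, $\nu\in[0,\infty]$ and $\mu\in(0,1]$,

$$\Psi(R,\nu)\lesssim\mathcal L_\mu(R,\nu)\lesssim\mu^{-3}\,\Psi(R,\nu).\tag{9}$$

Algorithm 1 achieves the upper bound, whichever stationary points it selects.

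*Proof:* See Appendices A and C. ■

TABLE I. Minimax Loss per Turbine for Fixed $\mu$ and Large $R$

| Sensor error | Order of loss |
|---|---|
| $\nu\le R^{-2}$ | $R^{-3}$ |
| $R^{-2}\le\nu\le R^{-3/2}$ | $\nu^{3/2}$ |
| $R^{-3/2}\le\nu\le R^{-1}$ | $R^{-2}\nu^{1/6}$ |
| $\nu\ge R^{-1}$, or no sensor | $R^{-13/6}$ |

Regularity can be checked from the wake coefficients. Let

$$\gamma^2=\max\Big\{\max_i\sum\nolimits_jc_{ji}^2,\ \max_j\sum\nolimits_ic_{ji}^2\Big\}.$$

*Proposition 1:* If $\gamma\le0.29$, then $P$ is strongly concave on $\mathcal U$ with modulus $2(1-0.66\gamma)^3-12.2\gamma^2>0.03$. The modulus exceeds 1 if $\gamma\le0.15$.

*Corollary 1:* Consider the Park model with wake expansion rate 0.075 and minimum spacing of eight rotor diameters. For large $R$, the minimax loss over *all* layouts is $\asymp\Psi(R,\nu)$.

*Proof:* See Appendix B for both statements. ■

### B. Implementation

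(a) Without sensors, the dominant error is the overpricing of *near* wakes. A weak distant wake masks a still weaker near one, so derating the near turbine achieves less than the truncated model predicts. An accurate reading reveals the masking. The remaining $R^{-3}$ comes from downstream turbines, which no wind sensor detects.

(b) The lower bounds hold even if every turbine knows the site map, provided it does not know which turbines are in service. They therefore concern the changing configurations that motivate [1]. If $e\in\mathbb Z^2$, as in Corollary 1, the extremal layouts are square grids with turbines removed.

(c) Suppose that every turbine reached by a far wake also has $\sum_{j\sim i}c_{ji}^2\ge\sigma_0>0$. Then (12), (15) and (17) below improve (8) to $O(nR^{-4})$, with a constant depending on $\sigma_0$. Tests on such layouts do not reveal the worst case.

(d) The constants are not computed. The results give scaling laws within model (1), and do not certify a particular radius such as $R=4$.

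## V. Extremal Layouts

Three examples give the lower bounds. In each, $R$ is large and $m$ ranges over the integers.

### A. Two Distant Rows

Take the points $(0,m)$ and $(\lceil2R\rceil,m)$ with $0\le m\le\kappa R$. Truncation discards every wake.

### B. An Undetectable Downstream Row

Let $\mathcal X$ consist of a *source* at the origin and a *companion* at $e$. The companion keeps the source's optimal action away from its bounds. Obtain $\mathcal X'$ by adding the points $(\lceil2R\rceil,m)$ with $0\le m\le\kappa R$.

### C. Sparse Rows Masked by a Distant Block

Fix a positive integer $\ell$ with $A^2\sum_{z\in\ell\mathbb Z^2\setminus\{0\}}|z|^{-4}\le0.01$, and put $\alpha=\min\{\kappa/(2\ell^2),A^{-2}\}$. Let $\lambda\ge1$ be a constant to be fixed later, and put $\Lambda=\max\{(16\lambda/\kappa)^2,\alpha^{-1/2}\}$. For $\Lambda R^{-2}\le\epsilon\le R^{-1}$, set

$$s=\lceil\lambda\epsilon^{-1/2}\rceil,\qquad H=\lceil s^{4/3}\rceil,\qquad K=\lceil R/(4H)\rceil .$$

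Then $\sqrt R\le s\le\kappa R/8$. The layout $\mathcal X$ has stages $k=0,\dots,K-1$, each consisting of

- sources at $(kH,ms)$ with $0\le ms\le\kappa R/8$;
- a companion at offset $e$ from each source;
- *receivers* at $(kH+s,m)$ with $0\le m\le\kappa R/4$.

Obtain $\mathcal X'$ by adding a block of $\lfloor\alpha\epsilon^2R^4\rfloor\ge1$ points of $\ell\mathbb Z^2$ in $[-3R,-2R]\times[0,\kappa R]$. The choice of $\alpha$ ensures that enough such points exist.

## VI. Conclusion

For root-sum-square wake models and regular layouts, we have determined the order of the worst-case loss caused by limited range and sensor accuracy. Truncation is order-optimal without sensors, and one accurate reading improves the exponent from $13/6$ to $3$.

For layouts that need not be regular, (7) shows that a global maximizer of $Q_{\boldsymbol 0}$ loses $O(R^{-3/2})$ per turbine. The exact minimax order in that setting remains open.

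## Appendix A. Proof of the Upper Bounds

Put

$$N_i=\sum\nolimits_{j\sim i}c_{ji}^2,\qquad F_i=\sum\nolimits_{j\not\sim i}c_{ji}^2,\qquad S_i=N_i+F_i .$$

Terms with $c_{ji}=0$ are omitted from all sums, and $0/0=0$. On $\mathcal U$ we have $0.04N_i\le p_i\le N_i$ and $0.04F_i\le q_i\le F_i$. A disk of radius $\rho\ge1$ contains $\lesssim\rho^2$ turbines. Summing over dyadic annuli gives

$$F_i\lesssim R^{-2},\qquad\gamma\lesssim1.\tag{10}$$

The key fact is that weakly waked turbines are rare.

*Lemma 1:* Let $R\in[1,\infty]$, $\sigma>0$ and $\rho\ge1$. A disk of radius $\rho$ contains $\lesssim\rho+\rho^2(\sigma^{1/3}+R^{-1})$ turbines with $N_i\le\sigma$.

*Proof:* The case $\sigma\ge1$ is the packing bound. Otherwise let $t=\frac12\min\{\rho,R,\sigma^{-1/3}\}\ge\frac12$. Suppose an axis-parallel square of side $t$ contains $M$ such turbines. Any two of them are within distance $R$.

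Choose $\theta$ uniformly in $[-\kappa/2,\kappa/2]$, and cut the plane into strips $l\le y-\theta x<l+1$, $l\in\mathbb Z$. At most $6t$ strips meet the square. By the Cauchy–Schwarz inequality, at least $M^2/(6t)$ ordered pairs, including diagonal pairs, share a strip.

A pair with difference $(x,y)$ shares a strip only if $|y-\theta x|<1$. If also $|x|<\max\{x_0,2/\kappa\}$, the pair is at bounded distance, and there are $\lesssim M$ such pairs. For any other pair that can share a strip, $|y|\le\kappa|x|$, so $c_{ij}^2+c_{ji}^2\ge a^2x^{-4}$. Its probability of sharing a strip is at most

$$\frac{2}{\kappa|x|}\le\frac{2t^3}{\kappa x^4}\lesssim t^3(c_{ij}^2+c_{ji}^2).$$

Taking expectations gives $M^2/t\lesssim M+t^3M\sigma\lesssim M$, so $M\lesssim t$. The disk is covered by $\lesssim(\rho/t)^2$ squares, and therefore contains $\lesssim\rho^2/t$ such turbines. ■

*Lemma 2:* For every turbine $j$ and every $\sigma>0$,

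$$\sum_{i\sim j,\ N_i\le\sigma}c_{ji}^2\lesssim\sigma^{3/4},\tag{11}$$

$$\sum_{i\not\sim j,\ N_i\le\sigma}c_{ji}^2\lesssim R^{-2}\sigma^{1/3}+R^{-3},\tag{12}$$

$$\sum_{i:\ S_i\le\sigma}\frac{c_{ji}^2}{\sqrt{S_i}}\lesssim\sigma^{1/4}.\tag{13}$$

*Proof:* For $\sigma\ge1$, (11) follows from (10). Otherwise let $\rho_l=2^l\sigma^{-1/4}$ for $l\ge0$. By Lemma 1 with radius $\min\{\rho_l,R\}$, the sum has $\lesssim\rho_l+\rho_l^2\sigma^{1/3}$ terms within distance $\rho_l$ of $z_j$.

Every term is at most $N_i\le\rho_0^{-4}$, and for $l\ge1$ those beyond distance $\rho_{l-1}$ are $\lesssim\rho_l^{-4}$. The sum is therefore

$$\lesssim\sum\nolimits_{l\ge0}\big(\rho_l^{-3}+\rho_l^{-2}\sigma^{1/3}\big)\lesssim\sigma^{3/4}+\sigma^{5/6}\lesssim\sigma^{3/4}.$$

For (12), the annulus with radii $2^lR$ and $2^{l+1}R$ contributes $\lesssim(2^lR)^{-2}(\sigma^{1/3}+R^{-1})$. Sum over $l\ge0$.

For (13), apply (11) with $R=\infty$ to each class $2^{-l-1}\sigma<S_i\le2^{-l}\sigma$ and sum over $l\ge0$. ■

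*Lemma 3:* Let $h_j=\sum_{i\not\sim j}c_{ji}^2/\sqrt{S_i}$. Then

$$\|\boldsymbol h\|^2\lesssim nR^{-3},\qquad \max_jh_j\lesssim R^{-1},\qquad\sum\nolimits_i\frac{F_i}{\sqrt{S_i}}\lesssim nR^{-3/2}.\tag{14}$$

*Proof:* Write $h_j=h_j'+h_j''$, where $h_j'$ contains the terms with $N_i\le R^{-3}$. For $\sigma=2^lR^{-3}$ with $l\ge1$, the terms with $\sigma/2<N_i\le\sigma$ contribute $\lesssim R^{-2}\sigma^{-1/6}$ by (12). Hence $h_j''\lesssim R^{-3/2}$.

By the Cauchy–Schwarz inequality and (12),

$$(h_j')^2\lesssim R^{-3}\sum\nolimits_ic_{ji}^2/S_i .$$

Summing over $j$ gives $\|\boldsymbol h'\|^2\lesssim nR^{-3}$, which proves the first bound.

In $h_j'$, the terms with $S_i\le R^{-4}$ total $\lesssim R^{-1}$ by (13). The others total $\lesssim R^2R^{-3}$ by (12). This proves the second bound.

The last sum in (14) equals $\sum_jh_j$, which is at most $\sqrt n\,\|\boldsymbol h\|$. ■

*Lemma 4:* Define

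$$(T\boldsymbol w)_j=w_j\sqrt{S_j}+\sum\nolimits_{i\sim j}c_{ji}^2w_i/\sqrt{N_i}.$$

For every $\boldsymbol w$,

$$\|T\boldsymbol w\|^2\lesssim\sum\nolimits_iw_i^2\sqrt{S_i}.\tag{15}$$

If $0\le\epsilon\le R^{-1}$ and $0\le w_i\lesssim\min\{F_i/S_i,\ \epsilon/\sqrt{S_i}\}$, then

$$\|T\boldsymbol w\|^2\lesssim n\min\{\epsilon^{3/2},R^{-2}\epsilon^{1/6}\}.\tag{16}$$

*Proof:* Let $B$ be the matrix of the second term of $T$. For $\sigma\in2^{\mathbb Z}$, let $I_\sigma=\{i:\sigma/2<N_i\le\sigma\}$, and let $\boldsymbol w_\sigma$ be the restriction of $\boldsymbol w$ to $I_\sigma$.

The submatrix of $B$ with columns in $I_\sigma$ has column sums at most $\sigma^{1/2}$. Its row sums are $\lesssim\sigma^{1/4}$ by (11). The inequality $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$ for induced matrix norms gives

$$\|B\boldsymbol w\|\lesssim\sum\nolimits_\sigma\sigma^{3/8}\|\boldsymbol w_\sigma\|.$$

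Only classes with $\sigma\lesssim1$ are nonempty, so $\sum_\sigma\sigma^{1/4}\lesssim1$ over these classes. The Cauchy–Schwarz inequality yields $\|B\boldsymbol w\|^2\lesssim\sum_\sigma\sigma^{1/2}\|\boldsymbol w_\sigma\|^2$. Together with $N_i\le S_i\lesssim1$, this proves (15).

For (16), we may assume $\epsilon>0$. On $I_\sigma$ we have $w_i\lesssim m_\sigma:=\min\{1,\epsilon\sigma^{-1/2}\}$, so

$$\|B\boldsymbol w\|\lesssim\sqrt n\sum\nolimits_\sigma\sigma^{3/8}m_\sigma\lesssim\sqrt n\,\epsilon^{3/4}.$$

We also have $\sum_{i\in I_\sigma}w_i\lesssim nR^{-2}\sigma^{-2/3}$. For $\sigma\ge R^{-3}$, this follows from $w_i\lesssim F_i/\sigma$ by summing (12) over $j$. For smaller $\sigma$, it follows from $w_i\lesssim1$. Thus $\|\boldsymbol w_\sigma\|^2\lesssim m_\sigma nR^{-2}\sigma^{-2/3}$, and

$$\|B\boldsymbol w\|\lesssim\sqrt n\,R^{-1}\sum\nolimits_\sigma\sigma^{1/24}m_\sigma^{1/2}\lesssim\sqrt n\,R^{-1}\epsilon^{1/12}.$$

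Both series decay geometrically on either side of $\sigma=\epsilon^2$.

Finally, (14) gives $\sum_jw_j^2S_j\lesssim n\min\{\epsilon^2,\epsilon R^{-3/2}\}$. This is within the bound (16) because $\epsilon\le R^{-1}$. ■

*Lemma 5:* Let $0\le\tau_i\le F_i$ for all $i$, let $\boldsymbol u\in\mathcal U$, and put $w_i=|q_i(\boldsymbol u)-\tau_i|/S_i$. Then

$$\|\nabla P(\boldsymbol u)-\nabla Q_{\boldsymbol\tau}(\boldsymbol u)\|^2\lesssim\|\boldsymbol h\|^2+\|T\boldsymbol w\|^2\lesssim nR^{-13/6}.\tag{17}$$

*Proof:* With $\omega(\delta)=(1-\delta)^2/\delta$,

$$\partial_jP=g'(u_j)(1-\delta_j)^3-12u_j\sum\nolimits_ig(u_i)\,c_{ji}^2\,\omega(\delta_i).\tag{18}$$

The same formula gives $\partial_jQ_{\boldsymbol\tau}$, with $\hat\delta_i=\sqrt{p_i+\tau_i}$ in place of $\delta_i$ and the sum restricted to $i\sim j$. Since $\delta_i\asymp\sqrt{S_i}\lesssim1$ and $\sqrt{N_i}\lesssim\hat\delta_i\lesssim1$,

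$$|\delta_i-\hat\delta_i|\lesssim w_i\sqrt{S_i},\qquad|\omega(\delta_i)-\omega(\hat\delta_i)|\lesssim\frac{|\delta_i-\hat\delta_i|}{\delta_i\hat\delta_i}\lesssim\frac{w_i}{\sqrt{N_i}},$$

where the second estimate is needed only when $N_i>0$. The terms of (18) with $i\not\sim j$ total $\lesssim h_j$ in absolute value. This proves the first inequality.

By (10), $w_i\le F_i/S_i\lesssim R^{-1}/\sqrt{S_i}$. The second inequality now follows from (14) and from (16) with $\epsilon=R^{-1}$. ■

*Proof of (7) and (8):* The function $(1-\delta)^3$ is decreasing and is Lipschitz on bounded sets. Also $0\le\delta_i-\sqrt{p_i}\lesssim F_i/\sqrt{S_i}$. Hence (14) gives (7). Lemma 5 with $\boldsymbol\tau=\boldsymbol0$ gives (8). ■

*Proof of the upper bound in (9):* For finite $\nu$, the number $(\tilde\delta_i-\nu)_+$ lies between $(\delta_i(\boldsymbol v)-2\nu)_+$ and $\delta_i(\boldsymbol v)$. Thus (6) gives

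$$0\le\tau_i\le q_i(\boldsymbol v)\le F_i,\qquad q_i(\boldsymbol v)-\tau_i\le4\nu\sqrt{S_i}.$$

Since $F_i\lesssim R^{-1}\sqrt{S_i}$, the vector $w_i'=(q_i(\boldsymbol v)-\tau_i)/S_i$ satisfies the hypothesis of (16) with $\epsilon=\min\{\nu,R^{-1}\}$. This also holds for $\nu=\infty$. Hence $\|T\boldsymbol w'\|^2\lesssim n\Psi$.

Next let $w_i''=|q_i(\hat{\boldsymbol u})-q_i(\boldsymbol v)|/S_i$. The Cauchy–Schwarz inequality gives

$$(w_i'')^2S_i\lesssim\sum\nolimits_{j\not\sim i}c_{ji}^2(\hat u_j-v_j)^2.$$

By (15) and (14),

$$\|T\boldsymbol w''\|^2\lesssim\sum\nolimits_jh_j(\hat u_j-v_j)^2\lesssim R^{-1}\|\hat{\boldsymbol u}-\boldsymbol v\|^2.$$

At a stationary point of $Q_{\boldsymbol\tau}$ we have $r\le\|\nabla P-\nabla Q_{\boldsymbol\tau}\|$. So (17) bounds both $r(\boldsymbol v)^2$ and $r(\hat{\boldsymbol u})^2$ by a multiple of $nR^{-13/6}$. By (3), $\|\hat{\boldsymbol u}-\boldsymbol v\|^2\lesssim\mu^{-2}nR^{-13/6}$.

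Now apply the first inequality of (17) at $\hat{\boldsymbol u}$, where $\boldsymbol w\le\boldsymbol w'+\boldsymbol w''$. Since $T$ has nonnegative entries,

$$r(\hat{\boldsymbol u})^2\lesssim nR^{-3}+n\Psi+\mu^{-2}nR^{-19/6}\lesssim\mu^{-2}n\Psi.$$

The second inequality of (3) completes the proof. ■

## Appendix B. Proof of Proposition 1 and Corollary 1

*Proof of Proposition 1:* Fix a direction $\boldsymbol\xi$. Put $\eta_i=\nabla\delta_i^T\boldsymbol\xi$ and $V=1-\delta_i\in[1-0.66\gamma,1]$. Because $\delta_i$ is convex, the second derivative of the $i$th term of (2) along $\boldsymbol\xi$ is at most

$$g''V^3\xi_i^2-6g'V^2\xi_i\eta_i+6gV\eta_i^2.$$

With $t=1-3u_i>0$, we have $g''=-2-2t$ and $g'=(1-u_i)t$. Moreover,

$$6g'V^2|\xi_i\eta_i|\le2tV^3\xi_i^2+4.5\,t(1-u_i)^2V\eta_i^2 .$$

The second derivative is therefore at most

$$-2V^3\xi_i^2+(1-u_i)^2(4.5-7.5u_i)\eta_i^2\le-2V^3\xi_i^2+3.04\,\eta_i^2.$$

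The Cauchy–Schwarz inequality gives $\eta_i^2\le4\sum_jc_{ji}^2\xi_j^2$, so $\sum_i\eta_i^2\le4\gamma^2\|\boldsymbol\xi\|^2$. Summing over $i$ proves the claim. ■

*Proof of Corollary 1:* Measure lengths in rotor diameters. Then $c\le(1+0.15x)^{-2}$, with equality on the positive $x$-axis, and $c$ vanishes unless $x>0$ and $|y|<1+0.075x$. Assumption 2 holds at two spacings, where $c=3.4^{-2}$.

Each sum defining $\gamma^2$ runs over points of this region at distance at least 8 from the origin and from each other. All have $x>7.8$. For $x\le20$ the region has width at most 5, so abscissas differ by more than 6.2. There are at most two such points, and they contribute at most $2.17^{-4}+3.1^{-4}<0.056$.

In the slab $20+5.6m<x\le25.6+5.6m$, $m\ge0$, the width is at most $5.84+0.84m$. A square of side 5.6 contains at most one point. So the slab contains at most $\lceil(5.84+0.84m)/5.6\rceil\le(4+0.84m)/2$ points. All slabs together contribute at most

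$$\frac12\sum_{m\ge0}(4+0.84m)^{-3}\le\frac12\Big(\frac1{64}+\frac1{26.88}\Big)<0.027.$$

Thus $\gamma^2<0.083<0.29^2$. Every layout is $0.03$-regular, and Theorem 2 applies. ■

## Appendix C. Proof of the Lower Bounds

*Lemma 6:* Let $\mathcal X\subset\mathcal X'$ be layouts with $\gamma\le0.15$, and let $\boldsymbol u^*$ and $\boldsymbol u'$ be their maximizers. Suppose that $\mathcal X'\setminus\mathcal X$ is farther than $R$ from $\mathcal X$, and that $\sum_{j\in\mathcal X'\setminus\mathcal X}c_{ji}^2\le\nu^2$ for all $i\in\mathcal X$. Then, for $\mu\le1$,

$$\mathcal L_\mu(R,\nu)\ge\frac1{8|\mathcal X'|}\sum\nolimits_{j\in\mathcal X}(u_j^*-u_j')^2.$$

*Proof:* The added turbines change each deficit in $\mathcal X$ by at most $\nu$. So in both layouts, the sensors of $\mathcal X$ may report the deficits produced by $\mathcal X$ alone. No message reaches $\mathcal X$ from outside. By induction on the rounds, $\mathcal X$ outputs the same action in both layouts.

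On $\mathcal X$, the distance from this action to one of the two maximizers is at least half the distance between them. By Proposition 1, both layouts are $\mu$-regular, and the loss is at least half the squared distance to the maximizer. ■

Define $\phi(u)=g(u)+g(0.33)(1-2c_0u)^3$. For $c_0\in[0.01,0.1]$ we have $|\phi''|\le4$ on $[0.1,0.33]$, $\phi'(0.1)>0.5$, and

$$\phi'(0.33)\le0.0067-0.06\cdot0.148\cdot0.934^2<-0.001 .$$

*Lemma 7:* In a layout with $\gamma\le0.15$, let $z_{j'}=z_j+e$, and put

$$\Pi=\sum_{i\ne j'}\frac{c_{ji}^2}{\sqrt{S_i}},\qquad\bar\Pi=\sum_i\frac{c_{j'i}^2}{\sqrt{S_i}},\qquad\zeta=\big(S_j+S_{j'}-c_0^2\big)^{1/2}.$$

There are absolute constants $b_0,b_1,b_2>0$ such that, if $\Pi,\bar\Pi,\zeta\le b_0$, the maximizer satisfies

$$b_1\Pi-b_2\zeta\le\phi'(u_j^*)\le b_2(\Pi+\zeta).$$

*Proof:* All deficits are at most 0.1, so $\omega(\delta_i)\asymp S_i^{-1/2}$. By (18),

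$$\partial_{j'}P\ge0.0067\cdot0.9^3-O(\bar\Pi)>0$$

for small $b_0$. Hence $u_{j'}^*=0.33$.

Next, $\delta_j\le\zeta$ and $0\le\delta_{j'}-2c_0u_j\le\zeta$, and $\omega$ is Lipschitz on $[0.002,0.1]$. So (18) gives

$$\partial_jP(\boldsymbol u^*)=\phi'(u_j^*)-\pi+O(\zeta),\qquad\text{where }\pi\asymp\Pi .$$

For small $b_0$, this expression is positive if $u_j^*=0.1$ and negative if $u_j^*=0.33$. Both contradict optimality. Therefore $u_j^*$ is interior and the expression vanishes. ■

We now verify the examples of Section V.

*Example A.* All $N_i$ vanish, and $F_i\asymp R^{-3}$ in the downstream row. Hence $Q_{\boldsymbol0}-P\gtrsim nR^{-3/2}$, so (7) is sharp.

*Example B.* The added row casts no wake on $\mathcal X$, and $\gamma^2\le c_0^2+O(R^{-3})$. So Lemma 6 applies for every $\nu\ge0$, and $\zeta=0$ in both layouts.

In $\mathcal X$ we have $\Pi=\bar\Pi=0$. In $\mathcal X'$, each row turbine has $c_{ji}^2\asymp S_i\asymp R^{-4}$, where $j$ is the source. Hence $\Pi\asymp R^{-1}$ and $\bar\Pi\lesssim R^{-1}$. Lemma 7 and $|\phi''|\le4$ give $|u_j^*-u_j'|\gtrsim R^{-1}$. Since $|\mathcal X'|\lesssim R$,

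$$\mathcal L_\mu(R,\nu)\gtrsim R^{-3}.\tag{19}$$

*Example C.* Put $\epsilon=\min\{\nu,R^{-1}\}$. If $\epsilon<\Lambda R^{-2}$, then $\Psi\le(1+\Lambda^{3/2})R^{-3}$ and (19) suffices. Otherwise use the layouts of Section V-C. Until $\lambda$ is fixed, implied constants do not depend on it.

For large $R$ we have $s\ge\max\{4|e|,x_0\}$ and $H\ge4s$. So $\mathcal X$ is a layout contained in $[0,3R/8]\times[-|e|,\kappa R/4]$, and its diameter is less than $R$.

*Step 1: Wakes in $\mathcal X$.* Consider a crosswind line of points with spacing $b\ge1$, at along-wind distance $t\ge1$ from a turbine. By Assumption 1, it contributes $\lesssim t^{-4}(1+t/b)$ to the incoming and outgoing sums of $c^2$ at that turbine. All other stages together therefore contribute $\lesssim H^{-3}\le s^{-4}$.

Within a stage, the sources and companions have spacing $s$ and lie between $s/2$ and $s$ upstream of the receivers. A source and the companion of a source $m\ne0$ places away are at distance at least $|m|s/2$. Omitting the wake of each source on its own companion, we obtain

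$$\sum\nolimits_jc_{ji}^2\lesssim s^{-4},\qquad\sum\nolimits_ic_{ji}^2\lesssim s^{-3}.\tag{20}$$

Each source has at least $\kappa s$ receivers with $c_{ji}\ge as^{-2}$. Hence

$$\Pi\gtrsim s\cdot s^{-4}\cdot s^2=s^{-1}.$$

Conversely, $\Pi,\bar\Pi\lesssim s^{-1}$. This follows from (13) for the terms with $S_i\le s^{-4}$ and from (20) for the rest. Also $\zeta\lesssim s^{-2}$.

*Step 2: Wakes in $\mathcal X'$.* The offset from a block turbine to a turbine of $\mathcal X$ satisfies $2R\le x\le4R$ and $|y|\le\kappa x$. So the block adds $\asymp\epsilon^2$ to each $S_i$ with $i\in\mathcal X$. By the choice of $\alpha$, it adds at most $\epsilon^2\le\nu^2$.

No wake from $\mathcal X$ reaches the block. Therefore (20) gives, in $\mathcal X'$,

$$\Pi,\bar\Pi\lesssim\frac{s^{-3}}{\epsilon}\le\frac1{\lambda^2s},\qquad\zeta\lesssim s^{-2}+\epsilon\lesssim\frac{\lambda^2}{s^2}.$$

The outgoing sum of $c^2$ from a block turbine into $\mathcal X$ is $\lesssim R^{-2}$. With (20) and the choice of $\ell$, this gives $\gamma^2\le0.01+o(1)$ in both layouts as $R\to\infty$, uniformly in $\epsilon$.

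*Step 3: Separation of the maximizers.* For large $R$, Lemma 7 applies to every source $j$ in both layouts. It gives constants $C_1,C_2>0$ with

$$\phi'(u_j^*)-\phi'(u_j')\ge\frac{C_1-C_2\lambda^{-2}}{s}-\frac{C_2\lambda^2}{s^2}.$$

Fix $\lambda$ so that $C_2\lambda^{-2}\le C_1/2$. Since $s\ge\sqrt R$, we obtain $|u_j^*-u_j'|\gtrsim s^{-1}$ for all large $R$.

There are $\gtrsim KR/s$ sources, and $|\mathcal X'|\lesssim KR+\epsilon^2R^4$. Moreover $s\asymp\epsilon^{-1/2}$ and $KR\gtrsim R^2\epsilon^{2/3}$. Thus

$$\frac1{|\mathcal X'|}\sum_{j\in\mathcal X}(u_j^*-u_j')^2\gtrsim\frac{KR\,\epsilon^{3/2}}{KR+\epsilon^2R^4}\gtrsim\min\{\epsilon^{3/2},R^{-2}\epsilon^{1/6}\}.\tag{21}$$

Lemma 6, (19) and (21) prove the lower bound in (9).

Finally, take $\epsilon=R^{-1}$, and let $\boldsymbol v$ maximize $Q_{\boldsymbol0}$ for the layout $\mathcal X'$. Truncation separates $\mathcal X$ from the block and keeps every wake within $\mathcal X$, so $\boldsymbol v=\boldsymbol u^*$ on $\mathcal X$. By (3) with $\mu=1$ and by (21),

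$$\|\nabla Q_{\boldsymbol0}(\boldsymbol v)-\nabla P(\boldsymbol v)\|^2\ge r(\boldsymbol v)^2\ge\|\boldsymbol v-\boldsymbol u'\|^2\gtrsim|\mathcal X'|\,R^{-13/6}.$$

Hence (8) is sharp. ■
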